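# Expander Offsets: Sharp Worst-Case Drift Bounds for Autoregressive Generators That Look Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive video generators can be trained with heads that predict features at a few future offsets, with the aim of limiting drift at all horizons. We determine how much such training guarantees. We consider a stationary video process, an arbitrary encoder and a time-homogeneous backbone. Errors are measured against the true future features, in total variation averaged over true histories. For every set of offsets containing 1, we characterize the worst-case drift up to an absolute constant by the edge expansion of graphs built from the offsets. With the best $K$ offsets, a common error at those offsets is amplified up to horizon $T$ by a factor of order

$$T^{1/K}\,\frac{\log (2K)}{\log\left(2+K/\log T\right)}.$$

Thus $(\log T)^{1+\delta}$ heads give amplification independent of $T$, for any fixed $\delta>0$, without mixing or contraction assumptions and with the heads removed at inference. The same guarantee needs $T^{\Omega(1)}$ heads if they are chained at inference, and $\Omega(T)$ heads if they supervise single chunks instead of features. For drift of the unconditional law of the features, the optimal factor is $\Theta(T^{1/K})$. Long offsets are necessary: amplification grows at least linearly beyond the largest one.

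## 1 Introduction

> *"If you can look into the seeds of time, and say which grain will grow and which will not, speak then to me."*
> — William Shakespeare, *Macbeth*

An autoregressive generator feeds each chunk back into its own context. An error of size $\alpha$ per step can therefore grow to $T\alpha$ after $T$ steps. In long videos this appears as drift in appearance, identity and layout.

Prospective Forcing (Shen et al., 2026) counters drift by looking ahead. It attaches one head to each of $K$ future offsets and aligns the predicted features with the backbone's later features. Its experiments show that the gain survives removal of the heads, that the feature loss matters, and that drift depends on the offsets. Its theory proves that exact alignment identifies the latent state in an idealized model, and leaves the connection to drift open. This raises a basic question: *what does accuracy at a few offsets imply at all other horizons, and which offsets imply the most?*

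The natural argument writes a horizon as a sum of offsets and adds their errors. It suggests geometric offsets such as $1,2,4,\dots$ and gives amplification $KT^{1/K}$. We show that this is not optimal. Errors at different horizons come from powers of one kernel, which ties them together more tightly than addition does. The quantity that governs drift is the edge expansion of the graph that joins two times when their difference is an offset.

We make three contributions. First, we characterize worst-case drift by this expansion, for every offset set containing 1 and every profile of errors. When the features are Markov, it follows that fitting the backbone to the heads and then discarding them is minimax optimal up to a constant. Second, we find the order of the optimal amplification for all $K$ and $T$. With $\log_2T$ heads it is $\log\log T$, whereas doubling offsets give $\log T$. Third, we prove what is lost without feature supervision, without self-distillation, and without long offsets. Throughout, the video is stationary and the offsets are supervised against the true process.

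## 2 Related Work

**Long video generation.** Self Forcing (Huang et al., 2025), Rolling Forcing (Liu et al., 2026) and Self-Forcing++ (Cui et al., 2026) reduce drift by training on self-generated rollouts. LongForcing (Zhu et al., 2026) shows that matching a whole path controls drift within that path, and extends the bound under a recovery assumption. We supervise only a sparse set of times and assume no recovery.

**Multi-step prediction.** The linear bound from one-step errors is the simulation lemma (Kearns and Singh, 2002). Asadi et al. (2019) bound the error of multi-step models, and Bi et al. (2023) chain forecasters with different lead times. Multi-step losses have been placed on outputs (Gloeckle et al., 2024; Li et al., 2026) and on latent states (Hafner et al., 2019). Somalwar et al. (2025) compare single-step and multi-step predictors for linear systems. We know of no earlier characterization of drift in terms of the offset set.

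**Expansion and local testing.** Our graphs are those behind the periodicity theorem of Fine and Wilf (1965). The link between sparse cuts and $L^1$ metrics is classical (Linial et al., 1995). Logarithmically many random generators give an expanding Cayley graph (Alon and Roichman, 1994), and such generators suffice to test homomorphisms (Ben-Sasson et al., 2003; Shpilka and Wigderson, 2004). These tests are the closest precedent for our upper bounds, especially Theorem 3 with $K\asymp\log T$. Conditional prediction differs because a process can forget its past. Expansion is then needed at every time scale, and logarithmically many offsets no longer suffice.

## 3 Preliminaries

**Autoregressive generation.** Let $(x_t)_{t\in\mathbb Z}$ be a stationary process of chunks. A prompt can be included as a constant coordinate. An encoder produces features $h_t=\phi(x_{\le t})$, from which $x_t$ can be read. The backbone is a Markov kernel $Q$ on features. For example, $h_t$ may be the context window, and $Q$ may append a sampled chunk to it. All spaces are standard Borel. Neither the chunks nor the features need be Markov.

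**Drift.** Let $P_t$ be the conditional law of $h_t$ given $x_{\le0}$, and let $\pi$ be the law of $h_0$. Define

$$d_t=\mathbb E\,\mathrm{TV}\big(P_t,\,Q^t(h_0,\cdot)\big),\qquad q_t=\mathrm{TV}(\pi,\,\pi Q^t).$$

The *drift* $d_t$ measures whether step $t$ of a rollout is a correct continuation of the history. It includes any relevant information that the encoder has discarded. The *quality drift* $q_t$ measures only whether step $t$ looks like real video.

**Future prediction heads.** Let $\mathcal K$ be a finite set of positive integer offsets. The head at offset $k$ is a kernel $G_k$, with prediction and self-distillation errors

$$e_k^{\rm pred}=\mathbb E\,\mathrm{TV}\big(P_k,G_k(h_0,\cdot)\big),\qquad e_k^{\rm self}=\mathbb E\,\mathrm{TV}\big(G_k(h_0,\cdot),Q^k(h_0,\cdot)\big).$$

Then $d_k\le e_k^{\rm pred}+e_k^{\rm self}$, with equality when $G_k=Q^k$. We therefore summarize training by bounds $d_k\le\alpha_k$ for $k\in\mathcal K$.

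We write $[N]=\{0,\dots,N-1\}$ and $\|x\|$ for the distance from $x$ to the nearest integer. Logarithms are natural. The constants $c,C>0$, and those implicit in $\asymp$, are absolute.

## 4 Expander Offsets

**Offset graphs.** A hybrid rollout follows the true video until time $i$ and then switches to the backbone. Moving the switch by an offset $k$ changes the law of the result by at most $\alpha_k$. This suggests the graph on $[N]$ that joins $i$ to $i+k$ for $k\in\mathcal K$.

For $S\subset[N]$, let $\partial_kS$ count the pairs $\{i,i+k\}\subset[N]$ with exactly one element in $S$. For weights $\lambda_k\ge0$, define the expansion

$$\chi_N(\lambda)=\min_{\emptyset\ne S\subsetneq[N]}\frac{N\sum_{k\in\mathcal K}\lambda_k\,\partial_kS}{|S|\,(N-|S|)}.$$

This is within a factor of two of the Cheeger constant of the weighted graph. Set

$$\Psi_N(\boldsymbol\alpha)=\inf_{\lambda:\,\chi_N(\lambda)>0}\frac{\sum_k\lambda_k\alpha_k}{\chi_N(\lambda)},\qquad \Psi(\boldsymbol\alpha,T)=\max_{2\le N\le T+1}\Psi_N(\boldsymbol\alpha).$$

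The *amplification* of $\mathcal K$ is $A(\mathcal K,T)=\Psi(\mathbf 1,T)$.

**Construction.** Given integers $K\ge1$ and $T\ge2$, let $b=\max\{b_0,\lceil T^{1/K}\rceil\}$, where $b_0$ is an absolute constant fixed in Appendix B. Let $J\ge0$ be the least integer with $b^{J+1}\ge T$, so that $J\le K-1$. Take the offset 1. If $J\ge1$, also draw $\nu=\lfloor(K-1)/J\rfloor$ independent uniform integers from each interval $(b^j,2b^j]$, $1\le j\le J$.

With positive probability the draw satisfies Lemma 2(a). We call such a set *expander offsets*. The scales are geometric, but randomness removes the divisibility relations that create sparse cuts.

## 5 Theoretical Guarantees

Our first result applies to any offsets containing 1, and allows distant offsets to have larger errors.

**Theorem 1 (Expansion determines drift).** *Let $1\in\mathcal K$, $\alpha_k\ge0$, $T\ge1$ and $\Psi=\Psi(\boldsymbol\alpha,T)$.*

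1. *Every stationary process, encoder and backbone with $d_k\le\alpha_k$ for all $k\in\mathcal K$ satisfy $\max_{t\le T}d_t\le20\Psi$.*
2. *There is an instance with $d_k\le\alpha_k$ for all $k\in\mathcal K$ and $\max_{t\le T}d_t\ge1-e^{-\Psi}$. In it, $h_t=x_t$ is a Markov chain and $Q$ preserves $\pi$.*

So a common error $\alpha$ at the offsets gives worst-case drift $\Theta(\min\{1,\alpha A(\mathcal K,T)\})$. In the extremal instance the features equal the true state. Exact recovery of the state therefore does not, by itself, improve the guarantee.

**Corollary 1 (The heads can be discarded).** *Suppose the features are Markov, meaning $P_1=P(h_0,\cdot)$ for some kernel $P$. Suppose we are given $\pi$ and heads with $e_k^{\rm pred}\le\alpha_k$ for $k\in\mathcal K$, where $1\in\mathcal K$. Backbones with $e_k^{\rm self}\le\alpha_k$ for all $k\in\mathcal K$ exist, and each has drift at most $40\Psi$ up to time $T$. No procedure that builds forecasts from $\pi$ and the heads can guarantee error below $(1-e^{-\Psi})/2$ at all horizons up to $T$.*

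Our main result solves the design problem.

**Theorem 2 (Optimal amplification).** *For all integers $K\ge1$ and $T\ge2$,*

$$\min_{1\in\mathcal K,\ |\mathcal K|\le K}A(\mathcal K,T)\ \asymp\ A^*(K,T):=T^{1/K}\,\frac{\log(2K)}{\log(2+K/\log T)}.$$

*Expander offsets attain this order.*

For $K\le\log T$ the optimum has order $T^{1/K}\log(2K)$. For $K\asymp\log T$ it has order $\log\log T$. For $K=\lceil(\log T)^{1+\delta}\rceil$, with fixed $\delta\in(0,1]$ and large $T$, it has order $1/\delta$. Hence $(\log T)^{1+\delta}$ heads give bounded amplification, and $(\log T)^{1+o(1)}$ heads cannot.

Supervising $d_k$ requires real pairs at distance $k$, or a teacher of that range. Supervising $q_k$ requires only $\pi$. When the features are a short context window, a short-clip teacher can supply it.

**Theorem 3 (Quality drift).** *Let $K\ge1$ and $T\ge2$. There is a set $\mathcal K$ of at most $K$ offsets in $[1,2T]$ such that, for every $\pi$ and $Q$,*

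$$\max_{t\le T}q_t\le C\,T^{1/K}\max_{k\in\mathcal K}q_k.$$

*Conversely, for every set of at most $K$ offsets and every $\alpha>0$, some instance has $q_k\le\alpha$ at those offsets and $\max_{t\le T}q_t\ge c\min\{1,\alpha T^{1/K}\}$.*

The upper bounds extend to two losses that are closer to training practice.

**Proposition 1 (Other losses).**

1. *For expander offsets, if $\mathbb E\,\mathrm{KL}(P_k\,\|\,Q^k(h_0,\cdot))\le\alpha$ for all $k\in\mathcal K$, then the expected squared Hellinger distance between $P_t$ and $Q^t(h_0,\cdot)$ is at most $C\alpha A^*(K,T)$ for all $t\le T$.*
2. *Let the features be Euclidean and jointly stationary with pre-sampled noise $(\epsilon_t)$. Let the backbone be $\hat h_t=F(\hat h_{t-1},\epsilon_t)$, and suppose that every rollout, of any length and with any noise, is $\Gamma$-Lipschitz in its initial features, with $\Gamma\ge1$. Then part 1 of Theorem 1 holds for the errors $(\mathbb E|\hat h_t-h_t|^2)^{1/2}$, where $\hat h_0=h_0$, with $20\Gamma^2$ in place of $20$.*

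**Discussion on assumptions.** Theorems 1–3 need no mixing, smoothness or realizability. They also assume nothing about the backbone away from real histories, beyond the stated errors. They do require accuracy relative to the true process, which self-distillation alone does not provide. In Prospective Forcing, the comparison with a teacher covers only the training rollout, so the theorems are relevant to it only for offsets in that range. Offset 1 is indispensable for $d_t$: the clock of Appendix A with $N=2$ has $d_1=1/2$ and $d_k=0$ for all $k\ge2$.

## 6 Ablation Study

We now remove one ingredient at a time and compute the resulting worst case.

**Proposition 2.** *Let $1\in\mathcal K\subset[1,T]$, $|\mathcal K|=K$ and $\alpha\in(0,1)$.*

1. *(Chunks instead of features.) Let $h_t=x_{\le t}$ and let $Q$ append a sampled chunk. Define $o_t$ as $d_t$, but comparing only the laws of the chunk at time $t$. Let $G\ge T/K$ be the largest gap between consecutive elements of $\mathcal K\cup\{T+1\}$. Given $o_k\le\alpha$ on $\mathcal K$, the worst case of $\max_{t\le T}o_t$ lies between $1-(1-\alpha)^G$ and $G\alpha$.*
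2. *(Chaining instead of self-distillation.) Forecast each horizon by composing heads whose offsets sum to it, using as few as possible. Let $\ell$ be the largest number used for $t\le T$. Given $e_k^{\rm pred}\le\alpha$ on $\mathcal K$, the worst-case error lies between $1-(1-\alpha)^\ell$ and $\ell\alpha$. Moreover $(K+1)^\ell>T$, and $\ell\ge KT^{1/K}/9$ when $K\le\log T$.*
3. *(Geometric offsets.) If $\mathcal K=\{1,b,\dots,b^{K-1}\}$ for an integer $b\ge2$ and $T=b^K-1$, then $K(b-1)/9\le A(\mathcal K,T)\le K(b-1)$.*
4. *(Short offsets.) Always $A(\mathcal K,T)\ge T/(4\max\mathcal K)$.*

| Supervised quantity | Inference | Offsets | Amplification for $K\le\log T$ | Heads for bounded amplification |
|---|---|---|---|---|
| Chunks | Backbone | Best | $\Theta(T/K)$ | $\Theta(T)$ |
| Features | Chained heads | Best | $\Theta(KT^{1/K})$ | $T^{\Omega(1)}$ |
| Features | Backbone | Geometric | $\Theta(KT^{1/K})$ | Impossible |
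| Features | Backbone | Expander | $\Theta(T^{1/K}\log 2K)$ | $(\log T)^{1+\delta}$ |

Supervising features changes the exponent of $T$. Self-distillation with expander offsets then reduces the number of heads needed for bounded amplification from polynomial to polylogarithmic.

## 7 Conclusion

For stationary processes and time-homogeneous backbones, the worst-case drift that remains after multi-offset supervision is determined by the expansion of the offset graphs. This yields the optimal order of amplification for every number of heads. **Limitations.** The results concern population errors and do not address optimization. They control the features at each future time, not the joint law of the whole path. The lower bounds use constructed processes, and real videos may be easier. The constants in the upper bounds of Theorems 2 and 3 are very large, so the advantage over geometric offsets is proved only asymptotically.

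## A Proof of Theorem 1

A *cut metric* on $[N]$ is a function $\rho(i,j)=\sum_S\mu_S|1_S(i)-1_S(j)|$, where $\mu_S\ge0$ and $S$ ranges over nonempty proper subsets. By homogeneity, $\Psi_N$ is the minimum of $\sum_k\lambda_k\alpha_k$ subject to $\chi_N(\lambda)\ge1$. This linear program is feasible because $1\in\mathcal K$. Its dual gives

$$\Psi_N=\max\Big\{\frac1{N^2}\sum_{i<j}\rho(i,j)\ :\ \rho\text{ a cut metric},\ \ \frac1N\sum_{0\le i<N-k}\rho(i,i+k)\le\alpha_k\ \ \forall k\in\mathcal K\Big\}.\tag{1}$$

In particular $\Psi_2=\alpha_1/2$. For $u\ge1$, let $\kappa_u=\min\{\alpha_k/k:k\in\mathcal K,\ k\le u\}$. Take $N=u+1$ and the single cut $S=[\lfloor N/2\rfloor]$ with weight $\kappa_uN$. It is feasible since $\partial_kS\le k$, and $\partial_kS=0$ for $k>u$. Since $|S|(N-|S|)\ge(N^2-1)/4$,

$$\Psi_{u+1}\ge\kappa_uu/4.\tag{2}$$

For $0\le i\le n$, let $Z_i^n$ be the joint law of $(x_{\le0},\hat h)$, where $\hat h$ is drawn from $Q^{n-i}(h_i,\cdot)$. Put $\rho_n(i,j)=\mathrm{TV}(Z_i^n,Z_j^n)$. Then $\rho_t(0,t)=d_t$.

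**Lemma 1 (Hybrid rollouts).** *Each $\rho_n$ is a cut metric on $[n+1]$, and*

$$\rho_{n+p+p'}(i+p,j+p)\le\rho_n(i,j)\qquad(p,p'\ge0).\tag{3}$$

*Consequently $\rho_n(i,i+k)\le d_k$ and $d_{s+t}\le d_s+d_t$. If $t=2m+s$ with $m,s\ge0$, then*

$$d_t\le2d_m+\frac1{m+1}\sum_{i=0}^m\rho_{m+s}(i,i+s).\tag{4}$$

*Proof.* Let $f_i$ be densities of the $Z_i^n$ with respect to a common measure. Then $\rho_n(i,j)=\frac12\int\!\int_0^\infty|1_{f_i>y}-1_{f_j>y}|\,dy$. Grouping points by the set $\{i:f_i>y\}$ shows that $\rho_n$ is a cut metric.

Delete the last $p$ chunks of the history, re-index it, and apply $Q^{p'}$ to $\hat h$. By stationarity, this operation sends $Z_i^n$ to $Z_{i+p}^{n+p+p'}$ for every $i$. Data processing gives (3). The next two claims follow from (3) and the triangle inequality.

Finally, $d_t\le\rho_t(0,m)+\rho_t(m,m+s)+\rho_t(m+s,t)$. The outer terms are each at most $d_m$. For each $0\le i\le m$, (3) with $p=m-i$ and $p'=i$ bounds the middle term by $\rho_{m+s}(i,i+s)$. Averaging gives (4). ∎

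Inequality (4) replaces the distance between two endpoints by an average distance, which expansion can control.

**Upper bound.** We have $d_1\le2\Psi_2$. For $2\le t\le T$, let $u=\lfloor t/2\rfloor$, let $k$ attain $\kappa_u$, and put $m=k\lfloor u/k\rfloor$. Subadditivity and (2) give $d_m\le\kappa_um\le4\Psi$. Since $m\ge k$ and $m>u-k$, we have $2m\ge u+1$. Hence $t\le4m-1$.

Put $s=t-2m$, $N=m+s+1\le3m$ and $\rho=\rho_{m+s}$. By Lemma 1, $\rho$ is feasible in (1). Sum the inequality $\rho(i,i+s)\le\rho(i,j)+\rho(j,i+s)$ over $0\le i\le m$ and $j\in[N]$. This gives

$$N\sum_{i=0}^m\rho(i,i+s)\le4\sum_{i<j}\rho(i,j)\le4N^2\Psi.$$

By (4), $d_t\le8\Psi+12\Psi$.

**Lower bound.** Choose $N$ with $\Psi_N=\Psi$, and let $(\mu_S)$ attain (1). A *clock of type $S$* has a phase in $[N]$ and a bit. Its phase advances by one modulo $N$ at each step. Its bit is redrawn uniformly when the phase returns to 0, and is otherwise unchanged. The backbone follows the same rule, except that it flips the bit on each step $i\to i+1<N$ with $1_S(i)\ne1_S(i+1)$. Both rules preserve the uniform law.

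Start at phase $i$ and run $t$ steps. If $i+t\ge N$, both rules give a uniform bit. Otherwise both are deterministic, and they disagree exactly when $1_S(i)\ne1_S(i+t)$. So the two laws are mutually singular for $\partial_tS$ of the $N$ phases, and equal for the rest.

For each $S$, independently draw a Poisson number of clocks with mean $\mu_S$, once and for all. Run the clocks independently from the uniform law. Let $h_t=x_t$ list their types and states. The two conditional laws at time $t$ are singular if some clock has singular laws, and are equal otherwise. By Poisson thinning,

$$d_t=1-e^{-\psi(t)},\qquad\psi(t)=\frac1N\sum_S\mu_S\,\partial_tS.$$

Thus $d_k\le\psi(k)\le\alpha_k$ on $\mathcal K$. Since $\sum_{t=1}^{N-1}\partial_tS=|S|(N-|S|)$, we have $\sum_{t=1}^{N-1}\psi(t)=N\Psi$. So some $t\le T$ has $\psi(t)\ge\Psi$. ∎

**Proof of Corollary 1.** The choice $Q=P$ has $e_k^{\rm self}=e_k^{\rm pred}$. Any backbone as in the statement has $d_k\le2\alpha_k$, so Theorem 1 applies. For the converse, let $P,Q$ be the two kernels just constructed and take $G_k=P^k$. They share $\pi$, and $e_k^{\rm pred}\le\alpha_k$ whichever of them is the truth. By the triangle inequality, any forecast for time $t$ has error at least $d_t/2$ under one of them. ∎

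## B A Poincaré Inequality for Random Offsets

Fix $\Lambda=\lceil2000e^{16}\rceil$ and $b_0=2000\Lambda^2$. Call $\rho:[N]^2\to[0,D]$ *admissible* for $(\mathcal K,\alpha,D)$ if:

- $\rho(i,j)=|v_i-v_j|^2$ for vectors $v_i$ in a Hilbert space;
- $\rho(i,i+lk)\le l\alpha$ whenever $k\in\mathcal K$, $l\ge1$ and $i,i+lk\in[N]$.

Every cut metric has the first property, with $v_i=(\sqrt{\mu_S}\,1_S(i))_S$.

**Lemma 2.** *Let $b\ge b_0$ and $J,\nu\ge1$ be integers.*

*(a) There is a set $\mathcal K$, consisting of 1 and between one and $\nu$ integers from each $(b^j,2b^j]$, $1\le j\le J$, with the following property. For all $N,\alpha,D$, every admissible $\rho$, every $1\le j\le J$ and every integer $0\le s\le b^j$,*

$$\frac1N\sum_{0\le i<N-s}\rho(i,i+s)\le6\Lambda^2bL\alpha+56\Lambda^2\,\frac{b^{j+1}}N\,D,\qquad L=2+\frac{\log J}{\log\max\{\nu,2\}}.\tag{5}$$

*(b) There is a set consisting of 1 and between one and $J$ integers from $(b^J,2b^J]$ for which (5) holds with $j=J$ and $L=1$.*

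*Proof.* Put $B=\Lambda^2b$ and

$$g(x)=\sum_{l=1}^B\frac{1-\cos2\pi lx}{l},\qquad w(x)=(1+B\|x\|)^{-2}.$$

**Step 1: bounds on $g$.** A sum of $\cos2\pi lx$ over consecutive $l$ has absolute value at most $1/(2\|x\|)$. Replacing $1/l$ by $1/B$ therefore gives

$$g(x)\ge1/2\quad\text{if }\|x\|\ge1/B.\tag{6}$$

For such $x$, we can also keep only the terms $l\ge\lceil1/\|x\|\rceil$. Summation by parts gives $g(x)\ge\log(B\|x\|/2)-1/2$. Together with $g\ge0$, this shows that for all $x$,

$$g(x)\ge\log(1+B\|x\|)-2=-\tfrac12\log w(x)-2.\tag{7}$$

**Step 2: one random offset.** Let $k$ be a uniform integer in $(M,2M]$, where $M$ is a positive integer, and let $0<\theta\le1/B$. We claim

$$\mathbb E\,w(k\theta)\le(BM\theta)^{-2}+40/B.\tag{8}$$

If $M\theta\le1/4$, then $\|k\theta\|\ge M\theta$, and the first term suffices. Otherwise, use $\int_0^1w\le2/B$ and the bound $w(x)\le4w(y)$ for $|x-y|\le1/B$. These give

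$$\mathbb E\,w(k\theta)\le\frac4{M\theta}\int_{M\theta}^{2M\theta}w\le\frac{4(M\theta+1)}{M\theta}\cdot\frac2B\le\frac{40}B.$$

**Step 3: one frequency band.** Draw $\nu$ independent uniform offsets from each scale $(b^j,2b^j]$. For $1\le r\le j\le J$, let $\mathcal K_{j,r}$ be the multiset of the $\nu r$ offsets from scales $j-r+1,\dots,j$. Their sum is at most $4\nu b^j$. Define

$$W(\theta)=\prod_{k\in\mathcal K_{j,r}}w(k\theta),\qquad I_{j,r}=\{\theta\le1/B:\ b^{r-1}\le\Lambda b^{j+1}\theta\le b^{\nu r}\}.$$

Let $\theta\in I_{j,r}$. Each scale $i\ge j-r+2$ has $b^i\theta\ge1/\Lambda$, so (8) is at most $41/B$ there. For the lowest scale, substitute $u=b^{j-r+1}\theta$, which lies in $[1/(\Lambda b),\,b^{(\nu-1)r}/\Lambda]$. Since $\int_{1/(\Lambda b)}^\infty(Bu)^{-2\nu}du\le\Lambda^{-2\nu-1}/b$, independence gives

$$Bb^j\,\mathbb E\!\int_{I_{j,r}}\!W\ \le\ \Lambda^2b^r\Big(\frac{41}B\Big)^{\nu(r-1)}2^\nu\left[\frac{\Lambda^{-2\nu-1}}b+\Big(\frac{40}B\Big)^\nu\frac{b^{(\nu-1)r}}\Lambda\right].$$

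After substituting $B=\Lambda^2b$, the power of $b$ is $(r-1)(1-\nu)\le0$ in the first term and $0$ in the second. The right side is therefore at most $2\cdot82^{\nu r}\Lambda^{1-2\nu r}\le(164/\Lambda)^{\nu r}$.

The function $\log w$ is $2B$-Lipschitz. So $\log W$ varies by at most $8\nu$ on any interval of length $1/(Bb^j)$. Because $b\ge2\Lambda$, the upper endpoint of $I_{j,r}$ is at least twice the lower one. The length of $I_{j,r}$ is thus at least $1/(Bb^j)$.

Let $E_{j,r}$ be the event that $W>e^{-8\nu r}$ somewhere on $I_{j,r}$. On this event, $Bb^j\int_{I_{j,r}}W\ge e^{-16\nu r}$. Markov's inequality gives $\Pr(E_{j,r})\le12^{-r}$. Outside this event, (7) gives

$$\operatorname*{avg}_{k\in\mathcal K_{j,r}}g(k\theta)\ge2\qquad\text{for all }\theta\in I_{j,r}.\tag{9}$$

**Step 4: all bands together.** We use the local lemma (Alon and Spencer, 2016, Lemma 5.1.1). Suppose each event $E$ in a finite family is mutually independent of its non-neighbors. If there are $y_E\in(0,1)$ with $\Pr(E)\le y_E\prod_{E'\sim E}(1-y_{E'})$, then with positive probability no event occurs.

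The event $E_{j,r}$ depends on an interval of $r$ scales. This interval meets at most $r+r'-1\le rr'$ intervals of length $r'$. Give $E_{j,r}$ the weight $8^{-r}$. The condition holds because

$$8^{-r}\prod_{r'\ge1}(1-8^{-r'})^{rr'}\ge8^{-r}e^{-16r/49}\ge12^{-r}.$$

Fix a draw for which (9) holds for all $j,r$.

**Step 5: a pointwise inequality.** Let $\mathcal R=\{\min\{\max\{\nu,2\}^a,\,j\}:a=0,1,\dots\}$. Then $|\mathcal R|\le L$ and $\sum_{R\in\mathcal R}1/R\le3$. We claim that for all $\theta$ and all integers $0\le s\le b^j$,

$$1-\cos2\pi s\theta\le4g(\theta)+2\sum_{R\in\mathcal R}\ \operatorname*{avg}_{k\in\mathcal K_{j,R}}g(k\theta).\tag{10}$$

By symmetry and periodicity, assume $0\le\theta\le1/2$. If $\theta\ge1/B$, use (6). If $\theta<1/(\Lambda b^{j+1})$, then $s\theta\le k\theta\le1/2$ for every $k\in\mathcal K_{j,1}$. Hence $1-\cos2\pi s\theta\le g(k\theta)$ for those $k$.

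In the remaining case, $\Lambda b^{j+1}\theta=b^z$ with $0\le z<j$.

- If $\nu\ge2$, let $r$ be the largest power of $\nu$ not exceeding $\max\{z,1\}$. Then $r\in\mathcal R$ and $\theta\in I_{j,r}$, so (9) applies.
- If $\nu=1$, let $r=\lfloor z\rfloor+1$, so that $\theta\in I_{j,r}$. Choose $R\in\mathcal R$ with $r\le R\le2r$. Since $g\ge0$, (9) shows that the average over $\mathcal K_{j,R}$ is at least 1.

This proves (10).

**Step 6: integration.** Given an admissible $\rho$, set $v_i=v_0$ for $i\notin[N]$, and let $\psi(k)=N^{-1}\sum_{i\in\mathbb Z}|v_i-v_{i+k}|^2$. Apply Parseval's identity to the finitely supported sequence $v_i-v_0$. It gives $\psi(k)=\int_0^1(1-\cos2\pi k\theta)\,d\sigma(\theta)$ for a finite positive measure $\sigma$.

At most $2lk$ pairs $(i,i+lk)$ have exactly one index in $[N]$. So $\psi(lk)\le l(\alpha+2kD/N)$ for $k\in\mathcal K$, and

$$\int g(k\theta)\,d\sigma=\sum_{l=1}^B\frac{\psi(lk)}l\le B\Big(\alpha+\frac{2kD}N\Big).$$

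The average offset in $\mathcal K_{j,R}$ is at most $4b^j/R$. Integrating (10) therefore yields

$$\psi(s)\le(4+2L)B\alpha+\frac{2BD}N\,(4+24b^j).$$

This implies (5).

For (b), take $\nu=j=J$ and draw only the top scale. Choose a draw outside $E_{J,1}$. The band $I_{J,1}$ covers every $0\le z<J$ in Step 5, so (10) holds with $\mathcal R=\{1\}$. Step 6 is unchanged. ∎

## C Proof of Theorem 2

**Upper bound.** Take $b,J,\nu$ from Section 4. Consider any instance with $d_k\le\alpha$ on $\mathcal K$, and let $D=\max_{t\le T}d_t$. If $J=0$, then $\mathcal K=\{1\}$ gives $D\le b\alpha$, and we set $L=1$. Otherwise take $\mathcal K$ from Lemma 2(a).

For $0\le i\le J$, every integer in $[0,2b^{i+1}]$ is a sum of at most $2b$ offsets and a remainder below $2b^i$. The remainder is zero when $i=0$. Applying this at up to four scales gives $d_t\le8b\alpha$ for $t\le\min\{T,b^4\}$.

For $b^4<t\le T$, choose $j$ with $b^{j+2}<t\le b^{j+3}$. Then $2\le j\le J-2$. Apply the same reduction to $\lfloor t/2\rfloor$ at scales $j+2,j+1,j,j-1$. This gives $t=2m+s$, where $m$ is a sum of at most $8b$ offsets and $0\le s<4b^{j-1}\le b^j$.

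The number $N=m+s+1$ satisfies $b^{j+2}/2\le N\le2(m+1)$. By Lemma 1, $\rho_{m+s}$ is admissible for $(\mathcal K,\alpha,D)$. So (4) and (5) give

$$d_t\le16b\alpha+12\Lambda^2bL\alpha+\frac{224\Lambda^2}bD.\tag{11}$$

The coefficient of $D$ is below $1/6$. Maximizing over $t$ gives $D\le CbL\alpha$. By part 2 of Theorem 1, $1-e^{-\alpha A(\mathcal K,T)}\le CbL\alpha$ for every $\alpha>0$. Letting $\alpha\to0$ gives $A(\mathcal K,T)\le CbL$.

It remains to bound $bL$. We have $b\le CT^{1/K}$. If $J\ge1$, then $J<\log T$, so $\nu\ge K/(4\log T)$ and $2+K/\log T\le\max\{\nu,2\}^4$. Also $J\le K$, and $\log(2K)/\log(2+K/\log T)\ge1/2$. Hence $bL\le CA^*(K,T)$.

**Lower bound.** Fix $\mathcal K\ni1$ with $|\mathcal K|\le K$, and write $A=A(\mathcal K,T)$.

*Test metrics.* Suppose $2\le N\le T+1$ and $\theta_1,\dots,\theta_M\in\{1/N,\dots,(N-1)/N\}$. Then

$$\sum_{a=1}^M\|k\theta_a\|\le\eta\ \text{ for all offsets }k<N\quad\Longrightarrow\quad A\ge\frac M{9\eta}.\tag{12}$$

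Indeed, $\|(i-j)\theta\|$ is a cut metric, because distance on the circle is an integral of half-circle cuts. The mean of $\|x\|$ over a nontrivial finite subgroup of $\mathbb R/\mathbb Z$ is at least $2/9$. Now use $\rho(i,j)=\eta^{-1}\sum_a\|(i-j)\theta_a\|$ in (1).

*Choice of scale.* Let $n(N)$ count the offsets below $N$. Given $\gamma>0$, choose $N\in\{1,\dots,T+1\}$ to maximize $\log N-\gamma n(N)$. List the offsets below $N$ as $k_1>\dots>k_p$. Comparing $N$ with $T+1$ and with $k_r$ gives

$$\log N\ge\log T-\gamma K+\gamma p,\qquad k_r\le Ne^{-\gamma r}.\tag{13}$$

*Dirichlet's box argument.* Let $M_1,\dots,M_{p'}$ be positive integers, with $p'\le p$, whose product is at most $H<N$. Split the $r$-th coordinate of the $p'$-dimensional torus into $M_r$ equal arcs. Two of the points $(ak_r/N)_{r\le p'}$, for $0\le a\le\lfloor H\rfloor$, lie in the same box. Their difference gives $\theta=a/N$ with $1\le a\le H$ and

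$$\|k_r\theta\|\le1/M_r\quad(r\le p'),\qquad\|k_r\theta\|\le He^{-\gamma r}\quad(r\le p).\tag{14}$$

We now choose several frequencies, each of which is costly for a different group of offsets.

*Case 1: $K\le\frac12\log T$.* Let $\beta=T^{1/K}/e\ge e$ and $\gamma=\log\beta$. By (13), $N\ge e^K\beta^p$, and so $p\ge1$.

For each power of two $R\le p$, use $M_r=\lfloor\beta R/(er)\rfloor$ for $r<R$, and $H=\beta^{R-1}$. This is allowed because $R^R/R!\le e^{R-1}$. By (14), we obtain $\theta_R$ with

$$\|k_r\theta_R\|\le\frac{2er}{\beta R}\quad(r<R),\qquad\|k_r\theta_R\|\le\beta^{R-1-r}\quad(r\ge R).$$

For each $r$, the sum over $R$ is at most $(4e+2)/\beta$. So (12) gives $A\ge c\beta\log(2p)$. This is at least $cA^*(K,T)$ if $p\ge\sqrt K$.

If $p<\sqrt K$, use a single frequency, with $H=N-1$ and $M_r=\lfloor(N-1)^{1/p}\rfloor$ for all $r\le p$. Then $M_r\ge N^{1/p}/4\ge\beta e^{\sqrt K}/4$. So (12) gives $A\ge\beta e^{\sqrt K}/36\ge cA^*(K,T)$.

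*Case 2: $K>\frac12\log T$.* Let $\gamma=\log T/(2K)<1$ and $\omega=\lceil2/\gamma\rceil\ge3$. By (13), $\log N\ge\frac12\log T$.

For each power $R$ of $\omega$ with $1\le R<\log N$, use $M_r=\lfloor R/r\rfloor$ for $r\le\min\{R,p\}$, and $H=e^R$. By (14), $\|k_r\theta_R\|\le2r/R$ for $r\le R$, and $\|k_r\theta_R\|\le e^{-R}$ for $r\ge\omega R$. Each $r$ lies in $(R,\omega R)$ for at most one $R$. Hence $\sum_R\|k_r\theta_R\|\le3+1+\frac12<5$.

There are at least $\log\log N/\log\omega$ such powers. By (12) and the bound $A\ge\Psi_2(\mathbf 1)=1/2$,

$$A\ge\max\Big\{\frac12,\ \frac{\log(\frac12\log T)}{45\log\omega}\Big\}.$$

In this case $T^{1/K}<e^2$ and $\log\omega\le C\log(2+K/\log T)$. Also $\log(2K)\le\log(2+K/\log T)+\log4+\log(\frac12\log T)$. Together these give $A\ge cA^*(K,T)$. ∎

## D Proof of Theorem 3

**Upper bound.** Put $\rho(i,j)=\mathrm{TV}(\pi Q^i,\pi Q^j)$. As in Lemma 1, this is a cut metric on every $[N]$, and $\rho(i+1,j+1)\le\rho(i,j)$. Hence $\rho(i,i+t)\le q_t$ and $q$ is subadditive.

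Take $b,J$ from Section 4. If $J=0$, the set $\{1\}$ suffices. Otherwise take $\mathcal K$ from Lemma 2(b), and fix an offset $k_*\in(b^J,2b^J]$. Let $\alpha=\max_{k\in\mathcal K}q_k$ and $D_0=\max_{s\le b^J}q_s$. Division by $k_*$ gives

$$q_t\le(t/k_*)\alpha+2D_0\qquad\text{for all }t.\tag{15}$$

Let $m=b_0bk_*$ and $s\le b^J$. Passing through the points $0,m,m+s,s$ gives

$$q_s\le2q_m+\rho(m,m+s)\le2b_0b\alpha+\frac1{m+1}\sum_{i=0}^m\rho(i,i+s).$$

Here $N=m+s+1$ satisfies $b_0b^{J+1}\le N\le2(m+1)$. By (15), $\rho$ is admissible on $[N]$ with $D=2b_0b\alpha+2D_0$. So (5) gives $D_0\le Cb\alpha+(224\Lambda^2/b_0)D_0$, and hence $D_0\le Cb\alpha$. By (15), $q_t\le Cb\alpha$ for all $t\le T\le b^{J+1}$.

**Lower bound.** Let $M=\lfloor T^{1/K}\rfloor$. Since $M^K<T+1$, the box argument gives $\theta=a/(T+1)$, with $1\le a\le T$, such that $\|k\theta\|\le1/M$ at every offset. Some $t\le T$ has $\|t\theta\|\ge1/3$.

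Let the true video be a constant pair $(\xi,y)$. Here $y$ is uniform on $[0,\frac12)\subset\mathbb R/\mathbb Z$, and $\xi$ is an independent Bernoulli variable with mean $\eta=\min\{1,\alpha M/2\}$. Let the backbone send $(\xi,y)$ to $(\xi,y+\xi\theta)$. Then $q_t=2\eta\|t\theta\|$. This is at most $\alpha$ at every offset, and at least $2\eta/3$ for some $t\le T$. ∎

## E Proofs of the Propositions

**Proposition 1, part 1.** Let $\tau_t=\mathbb E\,\mathrm{KL}(P_t\,\|\,Q^t(h_0,\cdot))$. Apply data processing and the chain rule to the pair $(h_s,h_{s+t})$. This bounds $\tau_{s+t}$ by $\tau_s$ plus the expected divergence of the law of $h_{s+t}$ given $(x_{\le0},h_s)$ from $Q^t(h_s,\cdot)$. By convexity and stationarity, the second term is at most $\tau_t$. So $\tau$ is subadditive.

Now define $\rho_n$ and $d_t$ using squared Hellinger distance. This is a bounded squared Hilbert distance, it obeys (3), and $d_t\le\tau_t$. Hence $d_m\le l\alpha$ whenever $m$ is a sum of $l$ offsets, and $\rho_n$ is admissible. Inequality (4) holds with its right side multiplied by 3, and so does (11). The coefficient of $D$ stays below $1/2$, so $D\le CbL\alpha$ as before.

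**Proposition 1, part 2.** Let $\rho_n(i,j)$ be the $L^2$ distance between the rollouts to time $n$ started from $h_i$ and $h_j$, with the same noise. A finite Hilbert metric is a cut metric: project onto a Gaussian vector and integrate over thresholds. Stationarity and the Lipschitz assumption give (3) with a factor $\Gamma$. In the upper bound of Appendix A, it follows that $d_m\le4\Gamma\Psi$, that $\rho_{m+s}/\Gamma$ is feasible in (1), and that (4) holds with a factor $\Gamma$. This gives $20\Gamma^2\Psi$. ∎

**Proposition 2, part 1.** Here $d_1=o_1$. Write $t=j+k$ with $k\in\mathcal K$ and $0\le j<G$. The hybrid that switches at time $j$ gives $o_t\le d_j+o_k\le G\alpha$.

For the lower bound, let $a$ and $t+1$ be the endpoints of a largest gap, so that $G=t-a+1$. Let the true chunks be $x_s=(u_s,u_{s-t},0)$, where the $u_s$ are independent uniform bits. The backbone emits $(u_s,\,u_{s-t}\oplus F_s,\,f_s)$. Here $u_s$ is a fresh uniform bit, $f_s$ is an independent Bernoulli($\alpha$) flag, and $F_s$ indicates that $f_r=1$ for some $s-t<r\le s-a$.

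For $k\le a$ we have $F_k=0$, so $o_k=\alpha$. For $k>t$, the bit $u_{k-t}$ is fresh and masks $F_k$, so again $o_k=\alpha$. These two cases include every offset. At time $t$, the chunk has the correct law if the $G$ flags $f_1,\dots,f_{t-a},f_t$ all vanish. Otherwise it lies outside the true conditional support. So $o_t=1-(1-\alpha)^G$.

**Part 2.** Replace the heads in a composition by true evolution, one at a time from the start. Each replacement costs at most $\alpha$, by stationarity and data processing. For the lower bound, take a constant video and heads that jump to an absorbing failure state with probability $\alpha$.

There are $\binom{\ell+K}K$ multisets of at most $\ell$ offsets, so $\binom{\ell+K}K>T$. This binomial coefficient is at most each of $(K+1)^\ell$, $2^{\ell+K}$ and $(e(\ell+K)/K)^K$. If $K\le\log T$, the second bound gives $\ell\ge0.44K$. The third then gives $KT^{1/K}\le e(\ell+K)\le9\ell$. Geometric offsets attain this order.

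**Part 3.** Use (12) with $N=b^K$ and $\theta_a=b^{-a}$ for $1\le a\le K$. Here $\sum_a\|b^i\theta_a\|\le1/(b-1)$, which gives the lower bound. Base-$b$ expansion and subadditivity give $d_t\le K(b-1)\alpha$ for $t\le T$. Part 2 of Theorem 1 with $\alpha\to0$ then gives the upper bound.

**Part 4.** This is (2) with $u=T$ and $\boldsymbol\alpha=\mathbf 1$. ∎
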